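\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Decompositions Need Superpolynomially Many Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every ReLU network computes a difference of two maxima of affine functions. We prove that this shallow form cannot always be kept polynomial in the dimension and the number of linear regions, answering a question of Brandenburg, Grillo and Hertrich. We give an explicit function with at most $p$ regions, forming a polyhedral complex, for which every such decomposition has $p^{\Omega(\log p)}$ pieces. The bound persists for signed sums of up to $p^{1/72}$ maxima. In contrast, $2p$ maxima of at most $p^2$ affine functions each always suffice, in every dimension.
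\end{abstract}

\section{Introduction}

A ReLU network is a collection of linear models, one for each region of a partition of its input space. \citet{villani} turn this description into a network with three hidden layers whose width is linear in the numbers of inputs, regions and bounding half-spaces. They pay for this with infinite weights, which switch off all but one of the linear models. It is natural to ask which shallow forms with finite weights remain polynomial in the number of regions.

The classical candidate is the \emph{convex decomposition} $f=g-h$, where $g$ and $h$ are maxima of affine functions. It underlies the tropical description of neural networks \citep{zhang} and general constructions of networks for piece-wise linear functions \citep{hertrich}. \citet{brandenburg} ask whether every function that is affine on the $p$ cells of a polyhedral complex in $\R^d$ has such a decomposition with a number of pieces polynomial in $d$ and $p$. The answer is no.

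This paper contributes:
\begin{enumerate}[topsep=0pt]
\item An explicit function on a polyhedral complex whose convex decompositions have $p^{\Omega(\log p)}$ pieces, and a lower bound of $p^{\Omega(\log d)}$ in fixed dimension $d$ (Section \ref{sec:main});
\item An algorithm that writes any function with $p$ regions as a signed sum of fewer than $2p$ maxima of polynomial size, where the number of maxima is optimal up to a factor $O(\log p)$ for general convex partitions (Section \ref{sec:implementation}); and
\item A limit on explanation by activation patterns: every network for our function, of any depth, has superpolynomially more patterns than the function has regions (Section \ref{sec:interpretability}).
\end{enumerate}

The existence of convex decompositions is classical \citep{kripfganz}. \citet{hertrich} bound their size by $p^{2d+1}$. \citet{tran} study minimal decompositions, with emphasis on the plane, and \citet{brandenburg} describe all decompositions supported on a fixed complex. We know of no earlier superpolynomial lower bound. With more than two maxima, \citet{wang} show that $d+1$ terms in each are enough, but the known bounds on the number of maxima are then exponential in $d$. For ReLU units alone, \citet{chen} obtain size $O(p^2)$ at logarithmic depth. \citet{brunck} recently proved that two hidden layers always suffice. The explicit version of \citet{zimmermann} has width $2^{O(p\log p)}$ for the maximum of $p$ numbers.

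Our proof draws on three older ideas. The complex we use is a non-regular fan with three more rays than dimensions. Small fans of this kind are familiar from toric geometry \citep{oda}, and the corresponding triangulations are described by virtual chambers of Gale diagrams \citep{deloera,azaola}. The potential function in Lemma \ref{lem:sparse} is in the style of \citet{erdos}. The passage from a bound on sparsity to a bound on size is modelled on the passage from width to length in proof complexity \citep{atserias}. None of the results of these works is needed below.

\section{Background}\label{sec:background}

We work with scalar functions, and describe them by their regions rather than by a particular network. Logarithms are to base two, $[N]=\{1,\ldots,N\}$, and $\one_D$ is the indicator vector of a set $D$ of coordinates.

\begin{definition}[Piece-wise Linear Function]
A continuous function $f\colon\R^d\to\R$ is piece-wise linear if there is a finite family $\Omega$ of closed convex polyhedra that cover $\R^d$ and have non-empty, pairwise disjoint interiors, such that $f$ agrees on each $\omega\in\Omega$ with an affine function $f_\omega$. We call $\Omega$ a partition for $f$ and its members regions. The partition is \emph{face-to-face} if any two regions meet in a common face, possibly empty.
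\end{definition}

These are exactly the functions computed by ReLU networks \citep{arora}. A face-to-face partition is the set of maximal cells of a polyhedral complex, which is the setting of \citet{brandenburg}. Requiring it makes a lower bound stronger.

\begin{definition}[Shallow Max Network]
A shallow max network with $u$ units of rank $r$ is an expression
\[ \sum_{a=1}^u \varepsilon_a\, g_a(x),\qquad \varepsilon_a\in\{-1,1\},\]
where each $g_a$ is the maximum of at most $r$ affine functions.
\end{definition}

This is a maxout network with one hidden layer \citep{goodfellow}. A convex piece-wise linear function is the maximum of its affine pieces. Hence a decomposition into two convex functions with at most $r$ pieces each is a shallow max network with two units of rank $r$.

\begin{example}
The function $\relu(1-|x|)$ has four regions and equals $\max\{1,x,-x\}-\max\{x,-x\}$, a network with two units of rank three. In the plane, the lower half-plane and the two upper quadrants form a partition that is not face-to-face.
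\end{example}

For comparison we recall the general upper bound.

\begin{proposition}[\citealp{hertrich}]\label{prop:known}
A piece-wise linear function on $\R^d$ with $p$ affine pieces is a difference of two convex piece-wise linear functions with at most $p^{2d+1}$ pieces each.
\end{proposition}

\section{Finding a Function with No Small Convex Decomposition}\label{sec:main}

On each region, the function we construct depends on at most three of many independent choices. We will show that a convex decomposition has to record far more of these choices at once.

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $N\ge2$ be integers and let $n=64^m$. There is a piece-wise linear function $G\colon\R^{4n}\to\R$, with a face-to-face partition into at most $(nN)^3$ regions, such that every shallow max network for $G$ with $u$ units of rank $r$ satisfies
\[ u\,r^2\;\ge\;N^{(m-\log u)/2}. \]
\end{theorem}

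The proof has three parts. We first define a function $F$, the point at which two upper envelopes of lines cross in a combinatorial sense. We then show that any network for $F$ with few units has two weight vectors in one unit that differ in many coordinates. Finally, we replace each input of $F$ by a maximum of $N$ affine functions and count.

\subsection{The Crossing Function}

A \emph{label} is an integer $i\in\{0,\ldots,n-1\}$. Write its base-eight digits as $i_1,\ldots,i_{2m}$, most significant first. With $\eta=10^{-4}$, put
\[ (s_i,t_i)=\sum_{l=1}^{2m}\eta^{\,l-1}\,(i_l,\,i_l^2). \]
A \emph{block} of level $l$ is the set of all labels with $l$ given leading digits. For $l<2m$ it splits into eight blocks of level $l+1$, its \emph{children}. The \emph{box} of a block $B$ is the smallest axis-parallel rectangle containing the points $(s_i,t_i)$, $i\in B$. At every scale these points follow a parabola, which gives the following.

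\begin{lemma}\label{lem:boxes}
Both $s_i$ and $t_i$ are strictly increasing in $i$. For every block of level less than $2m$, a line in the plane meets the boxes of at most two of its children. \textbf{(See Appendix.)}
\end{lemma}

Let $E=\{0,\ldots,2n-1\}$. Label $i$ owns the two \emph{elements} $2i$ and $2i+1$, to which we give the slopes
\[ \gamma_{2i}=s_i,\qquad \gamma_{2i+1}=-t_i. \]
An input $z\in\R^E$ assigns to each element $e$ the line $\beta\mapsto z_e+\gamma_e\beta$.

\begin{definition}[Active Triple]
Fix $S\subseteq E$ and $z\in\R^E$. An element of $S$ is \emph{active} at $\beta$ if its line is highest at $\beta$, possibly with ties, among the elements of $S$ of the same parity. Three elements $e<e'<e''$ form an \emph{alternating triple} if $e$ and $e''$ have one parity and $e'$ has the other. A triple is active if all its elements are.
\end{definition}

As $\beta$ grows, the active even element moves up and the active odd element moves down. Our function is the value of $\beta$ at which they pass each other. Let $\Lambda\subseteq\R^E$ be the span of $\one_{\mathrm{even}}$, $\one_{\mathrm{odd}}$ and $\gamma$.

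\begin{lemma}\label{lem:crossing}
Let $S\subseteq E$ contain an alternating triple. For every $z\in\R^E$ there is exactly one $\beta$ at which some alternating triple of $S$ is active. Denote it by $F_S(z)$. Then:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $F_S(\lambda+\tau z)=F_S(\lambda)+\tau F_S(z)$ for all $\lambda\in\Lambda$ and $\tau>0$;
\item if $S\setminus D$ contains an alternating triple, then for every $z$ and all sufficiently large $\tau$ we have $F_S(z-\tau\one_D)=F_{S\setminus D}(z)$;
\item if $S$ contains all four elements of two different labels, then $F_S$ is not linear.
\end{enumerate}
\textbf{(See Appendix.)}
\end{lemma}

We write $F=F_E$. Substituting maxima into $F$ creates few regions, because only three lines need to be named to certify its value.

\begin{lemma}\label{lem:partition}
Let $b_{e,\sigma}\colon\R^d\to\R$ be affine functions, for $e\in E$ and $\sigma\in[N]$. Then
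\[ x\mapsto F\Big(\big(\max_{\sigma\in[N]}b_{e,\sigma}(x)\big)_{e\in E}\Big)\]
is piece-wise linear and has a face-to-face partition into at most $(nN)^3$ regions. \textbf{(See Appendix.)}
\end{lemma}

\subsection{Weight Vectors Must Differ in Many Coordinates}

The next lemma is the core of the argument. We delete elements one at a time and follow what remains of each unit. A unit that is still non-linear determines a line in the $(s,t)$-plane. Moving into a box that avoids this line costs the unit one more coordinate.

\begin{lemma}\label{lem:sparse}
Let $V_1,\ldots,V_u\subseteq\R^E$ be finite non-empty sets and $\varepsilon_a\in\{-1,1\}$, with
\[ F(z)=\sum_{a=1}^u\varepsilon_a\max_{w\in V_a}\ip{w}{z}\qquad\text{for all }z\in\R^E. \]
Suppose that, for all $a$ and all $w,w'\in V_a$, the vector $w-w'$ is orthogonal to $\Lambda$ and has at most $k$ non-zero coordinates. Then $u\,4^k\ge 2^m$.
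\end{lemma}

\begin{proof}
Assume that $u4^k<2^m$, and fix a reference vector $w^a\in V_a$ for every $a$.

A \textbf{state} consists of a set $S\subseteq E$ containing an alternating triple, and non-empty sets $W_a\subseteq V_a$, such that all vectors of $W_a$ agree outside $S$ and
\begin{equation}\label{eq:state}
F_S(z)=\sum_{a=1}^u\varepsilon_a\max_{w\in W_a}\ip{w}{z}\qquad\text{for all }z\in\R^E.
\end{equation}
We start from $S=E$ and $W_a=V_a$. Let $c_a$ be the number of coordinates outside $S$ in which the vectors of $W_a$ differ from $w^a$. By hypothesis $c_a\le k$. Call unit $a$ \emph{alive} if $|W_a|\ge2$, and define
\[ \Phi=\sum_{a\text{ alive}}4^{\,k-c_a}. \]
Initially $\Phi\le u4^k<2^m$. If $\Phi<1$, then no unit is alive and $F_S$ is linear.

To \textbf{delete} an element $e\in S$, we replace $S$ by $S\setminus\{e\}$, and each $W_a$ by the set $W_a'$ of its vectors that attain $\mu_a=\min_{w\in W_a}w_e$. This is allowed when $S\setminus\{e\}$ contains an alternating triple. To see that the result is a state, evaluate \eqref{eq:state} at $z-\tau\one_{\{e\}}$. By Lemma \ref{lem:crossing}(b), for all large $\tau$,
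\[ F_{S\setminus\{e\}}(z)=\sum_a\varepsilon_a\max_{w\in W_a'}\ip{w}{z}-\tau\sum_a\varepsilon_a\mu_a . \]
The coefficient of $\tau$ must vanish, which gives \eqref{eq:state} for the new sets. A deletion never decreases any $c_a$ and never revives a unit, so it does not increase $\Phi$.

Call a state \textbf{clean} if $\min_{w\in W_a}w_e=w^a_e$ for all $a$ and all $e\in S$. If this fails for some $a$ and $e$, then deleting $e$ increases $c_a$. We call such a deletion a \emph{cleaning step}. Since $\sum_ac_a\le uk$, any sequence of deletions contains at most $uk$ cleaning steps.

We now play $m$ rounds. Throughout, there is a current block $B$, initially the set of all labels. Between rounds, $S$ consists of the elements of $B$ that have not been removed by a cleaning step. In each round we take cleaning steps until the state is clean. We then choose a child $B'$ of $B$, delete in increasing order all elements of $S$ whose labels are outside $B'$, and make $B'$ the current block.

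Every block that occurs has level at most $m$, and hence at least $8^m$ labels. Moreover, $uk+1\le2^m\le 8^m-2$. So at least two labels of the block keep both their elements, even after one further cleaning step. Thus all our deletions are allowed, and by Lemma \ref{lem:crossing}(c) the function $F_S$ is never linear. It remains to show that each round can halve $\Phi$, since after $m$ rounds we would then have $\Phi<1$, a contradiction.

Consider a clean state and a unit $a$ that is alive. For $w\in W_a$, let $\nu(w)$ equal $w-w^a$ on $S$ and zero elsewhere. Cleanness gives $\nu(w)\ge0$. The vectors of $W_a$ agree outside $S$, so $\nu(w)-\nu(w')=w-w'$, which is orthogonal to $\Lambda$. Therefore the three numbers
\[ A=\sum_i\nu(w)_{2i},\qquad A'=\sum_i\nu(w)_{2i+1},\qquad C=\sum_i s_i\,\nu(w)_{2i}-\sum_i t_i\,\nu(w)_{2i+1} \]
do not depend on $w\in W_a$. As $|W_a|\ge2$, some $\nu(w)$ is non-zero, so $(A,A')\ne(0,0)$. Hence
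\[ L_a=\{(s,t)\colon As-A't=C\} \]
is a line.

Suppose that some $\nu(w)$ is supported on the elements of a child $B'$. Since $\nu(w)\ge0$, we can write $C=A\bar s-A'\bar t$, where $\bar s$ is a weighted average of the $s_i$ and $\bar t$ is a weighted average of the $t_i$, over $i\in B'$. (If $A=0$ or $A'=0$, the corresponding average is arbitrary.) So $L_a$ meets the box of $B'$. By Lemma \ref{lem:boxes}, this happens for at most two children.

For every other child $B'$, each $w\in W_a$ differs from $w^a$ at an element of $S$ whose label is outside $B'$. Choosing such a child increases $c_a$, whichever vectors survive. So the contribution of unit $a$ to $\Phi$, averaged over the eight children, is multiplied by at most
\[ \frac28+\frac68\cdot\frac14<\frac12. \]
This holds for all units that are alive. Hence some child halves $\Phi$, as required.
\end{proof}

\subsection{Counting the Pieces}

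\begin{proof}[Proof of Theorem \ref{thm:main}]
For $x=(y,z)\in\R^E\times\R^E=\R^{4n}$, define
\[ G(y,z)=F\Big(\big(z_e+\max_{\sigma\in[N]}(2\sigma y_e-\sigma^2)\big)_{e\in E}\Big). \]
Lemma \ref{lem:partition} gives the partition. Let $G=\sum_a\varepsilon_ag_a$, where $g_a$ is the maximum of a set $\mathcal{A}_a$ of at most $r$ affine functions, and put $\kappa=(m-\log u)/2$. We may assume $\kappa>0$.

Fix a vector $\sigma\in[N]^E$, and define the affine map $Z$ by $Z(y,z)_e=z_e+2\sigma_ey_e-\sigma_e^2$. Since $2jy-j^2=y^2-(y-j)^2$, we have $G=F\circ Z$ on the open set
\[ U=\{(y,z)\colon |y_e-\sigma_e|<1/2\text{ for all }e\in E\}. \]
The affine subspace $M=Z^{-1}(\Lambda)$ meets $U$. By avoiding finitely many proper affine subspaces of $M$, choose $x^*\in M\cap U$ such that any two functions of the same $\mathcal{A}_a$ that agree at $x^*$ agree on all of $M$. Let $\mathcal{A}_a^*$ consist of the functions of $\mathcal{A}_a$ that attain the maximum at $x^*$. Let $V_a$ be the set of their gradients with respect to $z$.

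We check the hypotheses of Lemma \ref{lem:sparse}. Let $\zeta\in\R^E$ and let $\tau>0$ be small. By Lemma \ref{lem:crossing}(a), moving from $x^*$ to $x^*+(0,\tau\zeta)$ changes $G$ by $\tau F(\zeta)$. It changes $g_a$ by $\tau\max_{w\in V_a}\ip{w}{\zeta}$. Hence
\[ F(\zeta)=\sum_a\varepsilon_a\max_{w\in V_a}\ip{w}{\zeta}. \]
Next, let $(\delta^y,\delta^z)$ be the difference of the gradients of two functions in $\mathcal{A}_a^*$. It is orthogonal to every direction of $M$. These directions include $(0,\lambda)$ for $\lambda\in\Lambda$, and $(\one_{\{e\}},-2\sigma_e\one_{\{e\}})$ for $e\in E$. So $\delta^z$ is orthogonal to $\Lambda$, and
\begin{equation}\label{eq:read}
\delta^y_e=2\sigma_e\,\delta^z_e\qquad\text{for all }e\in E.
\end{equation}

By Lemma \ref{lem:sparse}, some $\mathcal{A}_a^*$ contains a pair of functions for which $\delta^z$ has at least $\kappa$ non-zero coordinates. Assign such a pair to $\sigma$. By \eqref{eq:read}, the pair determines $\sigma_e$ wherever $\delta^z_e\ne0$. So one pair is assigned to at most $N^{2n-\kappa}$ of the $N^{2n}$ vectors $\sigma$. There are at most $ur^2$ pairs, and therefore $ur^2\ge N^\kappa$.
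\end{proof}

\begin{corollary}\label{cor:superpoly}
For infinitely many $p$ there is a function on $\R^d$, with $d=4p^{1/6}$ and a face-to-face partition into at most $p$ regions, for which every shallow max network with at most $p^{1/72}$ units has rank at least
\[ p^{(\log p)/2592}. \]
In particular, the size of a smallest convex decomposition is not bounded by any polynomial in $d$ and $p$.
\end{corollary}

\begin{proof}
Take $m\ge2$, $N=n=2^{6m}$ and $p=2^{36m}$. For $u\le2^{m/2}=p^{1/72}$, which includes $u=2$, Theorem \ref{thm:main} gives $r^2\ge2^{3m^2/2-m/2}\ge2^{m^2}$. Finally, $2^{m^2/2}=p^{(\log p)/2592}$.
\end{proof}

The exponent in Proposition \ref{prop:known} must therefore grow with the dimension. This remains true if we allow an arbitrary factor depending on $d$.

\begin{corollary}\label{cor:fixed}
Fix $d=4\cdot64^m$. There is $c_d>0$ such that, for infinitely many $p$, some function on $\R^d$ has a face-to-face partition into at most $p$ regions, and each of its convex decompositions has a part with at least $c_d\,p^{(\log d-8)/72}$ pieces.
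\end{corollary}

\begin{proof}
Take $u=2$ and $p=(nN)^3$, and let $N$ grow. Then $r\ge N^{(m-1)/4}/\sqrt2$, and $(m-1)/12=(\log d-8)/72$.
\end{proof}

Every complete fan is refined by the normal fan of a polytope, which for rational fans is the toric form of Chow's lemma \citep{oda}. Our construction shows that such a refinement can be forced to be large.

\begin{corollary}\label{cor:fan}
For infinitely many $D$ there is a complete rational simplicial fan in $\R^D$, with at most $D+3$ rays and at most $D^3$ maximal cones, such that every polytope whose normal fan refines it has $D^{\Omega(\log D)}$ vertices.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:partition} with $N=n$ and the $b_{e,\sigma}$ as $2n^2$ independent coordinates, and call the resulting function $\tilde G$. By the proof of that lemma, each region is cut out by $D=2n^2-3$ rational linear inequalities, one for each line outside a fixed triple. They are independent, because each involves a coordinate that the others do not. They are all tight on a three-dimensional copy of $\Lambda$, the same for every region. Modulo this subspace, the regions form a complete simplicial fan with at most $n^6\le D^3$ maximal cones. Its rays are spanned by images of the negative coordinate vectors.

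Let $h$ be the support function of a polytope whose normal fan refines this fan, pulled back to $\R^{2n^2}$. Then $\tilde G$ is linear on each maximal domain of linearity of $h$, and $h$ is strictly convex across each wall between two such domains. For large $K$, the function $\tilde G+Kh$ is thus convex across every wall, and hence convex. So $\tilde G=(\tilde G+Kh)-Kh$, and neither part has more pieces than the polytope has vertices. As $G$ is $\tilde G$ composed with an affine map, the polytope has at least $2^{m^2/2}$ vertices when $m\ge2$. Finally, $\log D\le12m+1$.
\end{proof}

\section{Implementation}\label{sec:implementation}

Corollary \ref{cor:superpoly} shows that polynomial rank requires polynomially many units. We now show that two units for each region are enough, and give an algorithm that finds their weights. In this section partitions need not be face-to-face.

\subsection{From Regions to Units}

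The idea is to follow a ray from the input and measure the time it spends in each region.

\begin{theorem}\label{thm:upper}
If $f\colon\R^d\to\R$ has a partition into $p\ge2$ regions, then $f$ is computed by a shallow max network with $2(p-1)$ units of rank at most $p^2/4+1$.
\end{theorem}

\begin{proof}
For each pair of regions choose a separating hyperplane. This gives each region $\omega$ a list $\mathcal{H}_\omega$ of $p-1$ non-constant affine functions that are non-negative on $\omega$. A point where they are all positive lies in no other region, so it lies in $\omega$. Taking closures gives
\[ \omega=\{x\colon h(x)\ge0\text{ for all }h\in\mathcal{H}_\omega\}. \]

Choose $v\in\R^d$ with $\ip{\nabla h}{v}\ne0$ for every $h$ in these lists. Call $h$ an \emph{entry} if this number is positive and an \emph{exit} otherwise. Some region $\omega_0$ contains $tv$ for arbitrarily large $t$, so it has no exit. Every ray $x+tv$, $t\ge0$, then ends in the interior of $\omega_0$. Consequently every other region has an exit.

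The line $x+tv$ meets $\{h=0\}$ at time $\tau_h(x)=-h(x)/\ip{\nabla h}{v}$, which is affine in $x$. For $\omega\ne\omega_0$, let
\begin{equation}\label{eq:mu}
\mu_\omega=\max\big\{\tau-\tau_h\colon h\in\mathcal{H}_\omega\text{ is an exit, and }\tau=0\text{ or }\tau=\tau_{h'}\text{ for an entry }h'\in\mathcal{H}_\omega\big\}.
\end{equation}
If $\omega$ has $j$ exits, this is a maximum of $j(p-j)\le p^2/4$ affine functions. The time that the ray spends in $\omega$ is
\[ T_\omega(x)=\relu(-\mu_\omega(x))=\max\{0,\mu_\omega(x)\}-\mu_\omega(x). \]

Write $\alpha_\omega=\nabla f_\omega$. Along the ray, $f-f_{\omega_0}$ is continuous, is eventually zero, and has slope $\ip{\alpha_\omega-\alpha_{\omega_0}}{v}$ inside $\omega$. The ray meets the boundaries of regions only finitely often. Integrating,
\begin{equation}\label{eq:ray}
f(x)=f_{\omega_0}(x)+\sum_{\omega\ne\omega_0}\ip{\alpha_{\omega_0}-\alpha_\omega}{v}\,\big(\max\{0,\mu_\omega(x)\}-\mu_\omega(x)\big).
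\end{equation}
The absolute values of the coefficients can be absorbed into the units, and $f_{\omega_0}$ into any one unit.
\end{proof}

For general partitions, this number of units is close to optimal.

\begin{proposition}\label{prop:general}
For every $d\ge1$ there is a function on $\R^{d+2}$, with a partition into $p=8d+2$ regions, such that every shallow max network for it with $u$ units of rank $r$ satisfies $r^u\ge2^d$. \textbf{(See Appendix.)}
\end{proposition}

Thus polynomial rank can require $\Omega(p/\log p)$ units, and two units can require rank $2^{\Omega(p)}$. This example is much simpler than Theorem \ref{thm:main}, but its partition is not face-to-face, so it does not settle the question of \citet{brandenburg}.

\subsection{Algorithm}

Algorithm \ref{alg:ray} takes the same kind of data from which \citet{villani} assemble their network: the half-spaces and linear models of the regions. It uses $O(dp^3)$ arithmetic operations once $v$ is chosen, and all the weights it produces are finite. A Gaussian vector $v$ is suitable with probability one.

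\begin{algorithm}[h]
\caption{Find a Shallow Max Network}\label{alg:ray}
\begin{algorithmic}[1]
\REQUIRE for each $\omega\in\Omega$, the model $f_\omega$ and a list $\mathcal{H}_\omega$ of fewer than $p$ inequalities defining $\omega$
\ENSURE a shallow max network for $f$ with $2(p-1)$ units
\STATE choose $v$ parallel to none of the hyperplanes $\{h=0\}$
\STATE mark each $h$ as an entry or an exit, and compute $\tau_h$
\STATE let $\omega_0$ be the region with no exit
\FOR{$\omega\in\Omega\setminus\{\omega_0\}$}
\STATE form $\mu_\omega$ as in \eqref{eq:mu}
\ENDFOR
\RETURN the right-hand side of \eqref{eq:ray}
\end{algorithmic}
\end{algorithm}

\section{Interpretability}\label{sec:interpretability}

\citet{sudjianto} and \citet{villani} explain a network by listing a linear model for each of its activation patterns. We draw two consequences for this approach: (1) the list may be far longer than the function needs, whichever network is used; (2) the network of Theorem \ref{thm:upper} gives exact feature attributions.

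\subsection{Counting Activation Patterns}

Consider any feed-forward network in which each unit is a maximum of affine functions of the inputs and of earlier units, and the output is affine in the inputs and units. This includes ReLU, maxout and max-pooling networks with skip connections. The \emph{activation pattern} at an input records, for each unit, the first argument that attains its maximum.

\begin{proposition}
Every such network that computes the function of Corollary \ref{cor:superpoly} has at least $p^{(\log p)/2592}$ activation patterns. For the functions of Corollary \ref{cor:fixed}, it has at least $c_d\,p^{(\log d-8)/72}$.
\end{proposition}

\begin{proof}
We show that a network with $P$ patterns has a convex decomposition with at most $P$ pieces in each part, by a variant of the layer-wise decomposition of \citet{zhang}. We construct a linear combination $H$ of the units such that $H$ and $H\pm o$ are convex for every unit $o$.

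Start from $H=0$ and treat the units in order. Let the next unit be $o=\max_j\ell_j$. For some $K\ge1$ every $\ell_j+KH$ is convex, and so $o+KH$ is convex. Then $H'=o+3KH$ is convex, as are $H'-o=3KH$ and $H'+o=2(o+KH)+KH$. For an earlier unit $o'$, so is
\[ H'\pm o'=(o+KH)+(2K-1)H+(H\pm o'). \]
We replace $H$ by $H'$ and continue.

At the end, the output $f$ satisfies $f=(f+KH)-KH$, with both parts convex for large $K$. On the inputs that share a pattern, every unit is given by a single affine function. Hence both parts have at most $P$ pieces.
\end{proof}

\subsection{Exact Attributions along a Ray}

Each pair of units in \eqref{eq:ray} computes the time $T_\omega(x)$ that the ray from $x$ spends in one region. Expanding the inner products in \eqref{eq:ray} splits $f(x)-f_{\omega_0}(x)$ into one contribution for each feature $i$:
\[ \phi_i(x)=v_i\sum_{\omega\ne\omega_0}(\alpha_{\omega_0}-\alpha_\omega)_i\,T_\omega(x). \]
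These are the integrated gradients \citep{sundararajan} of $f-f_{\omega_0}$, for any baseline on the ray inside $\omega_0$. They are linear in the units, so one forward pass gives them exactly.

\section{Discussion}

We have shown that having few linear regions does not guarantee a small convex decomposition, even when the regions form a polyhedral complex (Theorem \ref{thm:main}). A shallow form of polynomial size with finite weights does exist (Theorem \ref{thm:upper}), but it cannot be merged into a small number of maxima. Any general method that begins by listing the pieces of a convex decomposition therefore takes superpolynomial time in the worst case.

\subsection{Limitations}

For face-to-face partitions our lower bound is quasi-polynomial, while the known upper bounds are exponential. In fixed dimension, the worst-case exponent lies between $\Omega(\log d)$ and $2d+1$. We have not closed either gap, and we have not optimised the constants.

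The lower bounds concern exact representations whose affine pieces are listed explicitly. They do not exclude convex parts with short implicit descriptions, and grouping the units of \eqref{eq:ray} by sign gives such parts. Finally, Theorem \ref{thm:upper} uses max units of unbounded rank. It shows that ReLU networks of a given depth represent all piece-wise linear functions with a number of neurons polynomial in $p$ if and only if they do so for the maximum of $p$ numbers. We do not resolve whether this is possible at constant depth.

\newpage
\section*{Appendix}
\setcounter{section}{7}
\setcounter{subsection}{0}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:boxes}]
Let $\delta=49\eta/(1-\eta)<0.005$, and fix a block of level $l<2m$. Subtract the contribution of its $l$ leading digits and divide by $\eta^l$. The box of the child with next digit $c$ then lies in $(c,c^2)+[0,\delta]^2$. Since $\delta<1$, both coordinates strictly increase from one child to the next. Applying this to the smallest block containing two given labels proves the first claim.

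Now take points $P_1,P_2,P_3$ in the boxes of three children $c_1<c_2<c_3$. If $P_j=(c_j,c_j^2)$ for all $j$, then
\[ \det(P_2-P_1,\,P_3-P_1)=(c_2-c_1)(c_3-c_1)(c_3-c_2)\ge2, \]
and the two vectors have first coordinates at most $7$ and second coordinates at most $49$. For general points in the boxes, each of these four coordinates changes by at most $\delta$. So the determinant changes by at most $2(7\delta+49\delta+\delta^2)<1$, and the points are not collinear.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crossing}]
Let $e$ be active at $\beta$, and let $e'$, of the same parity, be active at $\beta'>\beta$. Adding the two defining inequalities gives $(\gamma_{e'}-\gamma_e)(\beta'-\beta)\ge0$. By Lemma \ref{lem:boxes}, it follows that $e\le e'$ if they are even, and $e\ge e'$ if they are odd.

\emph{Uniqueness.} Every alternating triple contains an even element above an odd one, and also an even element below an odd one. Suppose alternating triples are active at $\beta<\beta'$. Choose an even $e$ and an odd $o<e$ that are active at $\beta$, and an even $e'$ and an odd $o'>e'$ that are active at $\beta'$. Then $e\le e'<o'\le o<e$, which is impossible.

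\emph{Existence.} Except at finitely many $\beta$, exactly one even and one odd element are active. For very negative $\beta$ they are the least even and the greatest odd element of $S$. Since $S$ contains an alternating triple, the even one is the smaller. For very positive $\beta$ they are the greatest even and the least odd element, and the even one is the larger. So there is a $\beta^*$ such that the active even and odd elements satisfy $e<o$ just before $\beta^*$, and $e'>o'$ just after it. By continuity, all of them are active at $\beta^*$. If $o<e'$, then $e<o<e'$ is an alternating triple. Otherwise $o'<e'<o$ is one.

(a) Adding a multiple of $\one_{\mathrm{even}}$ or $\one_{\mathrm{odd}}$ to $z$ does not change which elements are active. Adding $c\gamma$ replaces $\beta$ by $\beta+c$ in every line, so it lowers $F_S$ by $c$. Scaling $z$ and $\beta$ by $\tau>0$ shows that $F_S(\tau z)=\tau F_S(z)$. In particular $F_S(0)=0$, and (a) follows.

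(b) At $\beta=F_{S\setminus D}(z)$ some alternating triple is active in $S\setminus D$. Once the lines of $D$ are lowered far enough, the same triple is active in $S$.

(c) Let the four elements be $e<o<e'<o'$, and let $S_0$ be the set of them. If $F_S$ were linear, then by (b) so would be $F_{S_0}$. Let $\beta_0(z)$ be the point where the lines of $e$ and $e'$ meet, and $\beta_1(z)$ the point where those of $o$ and $o'$ meet. If $\beta_0\ge\beta_1$, then $e<o<e'$ is active in $S_0$ at $\beta_0$. If $\beta_1\ge\beta_0$, then $o<e'<o'$ is active at $\beta_1$. So $F_{S_0}=\max\{\beta_0,\beta_1\}$ is the maximum of two different linear functions, and is not linear.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Call the function $f$. Give each pair $(e,\sigma)$ the parity of $e$ and the line
\[ \ell_{e,\sigma}(x,\beta)=b_{e,\sigma}(x)+\gamma_e\beta. \]
Let $T$ be a set of three pairs whose elements form an alternating triple. An alternating triple is either $(2i,2j+1,2i')$ with $i\le j<i'$, or $(2j+1,2i,2j'+1)$ with $j<i\le j'$. So there are $2\binom{n+1}{3}N^3\le(nN)^3$ choices of $T$.

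The two lines of $T$ of equal parity have different slopes, so they meet at a point $\beta_T(x)$ that is affine in $x$. Let $\omega_T$ be the set of $x$ for which each line of $T$ is highest at $\beta_T(x)$ among all lines of its parity. This is a polyhedron, with one inequality for each pair outside $T$. By Lemma \ref{lem:crossing}, the sets $\omega_T$ cover $\R^d$, and $f=\beta_T$ on $\omega_T$. As this is a finite closed cover, $f$ is continuous.

Define the slack of a pair by
\[ \psi_{e,\sigma}(x)=\max_{e'\equiv e\ (\mathrm{mod}\ 2),\ \sigma'\in[N]}\ell_{e',\sigma'}(x,f(x))-\ell_{e,\sigma}(x,f(x))\ \ge\ 0. \]
On $\omega_T$ the function $f$ is affine and the maximum is attained by a fixed line of $T$. So every slack is affine on every $\omega_T$. The three slacks of $T$ vanish on $\omega_T$. Conversely, if they vanish at $x$, then the two lines of equal parity meet at $f(x)$, so $\beta_T(x)=f(x)$ and $x\in\omega_T$. Therefore
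\[ \omega_T\cap\omega_{T'}=\Big\{x\in\omega_T\colon\sum_{(e,\sigma)\in T'}\psi_{e,\sigma}(x)=0\Big\}. \]
This is the zero set of a non-negative affine function on $\omega_T$, so it is a face of $\omega_T$. By symmetry it is also a face of $\omega_{T'}$.

Discard repetitions and the sets with empty interior. The union of the rest is closed and dense, so it is still $\R^d$. Two of them have disjoint interiors, because a common face with non-empty interior would equal both.
\end{proof}

\subsection{Proof for Section \ref{sec:implementation}}

\begin{proof}[Proof of Proposition \ref{prop:general}]
For $y\in\R^2$ and $j\in[d]$, let $b_j(y)=\min\{y_2-(j-1)y_1,\ jy_1-y_2\}$. For $x\in\R^d$, define
\[ f(x,y)=\sum_{j=1}^d\relu\big(b_j(y)-|x_j|\big). \]
The sectors $\{b_j\ge0\}$ have disjoint interiors, and on the $j$-th sector only the $j$-th term can be non-zero. That sector splits into two parts on which $b_j$ is linear. Each part splits into four regions, according to the position of $x_j$ relative to $-b_j(y)$, $0$ and $b_j(y)$. The rest of the space is covered by $\{y_2\le0\}$ and $\{y_2\ge0,\ y_2\ge dy_1\}$, where $f=0$. This gives $8d+2$ regions.

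Let $f=\sum_a\varepsilon_ag_a$ be a network with $u$ units of rank $r$, and put $H=\sum_ag_a$. This is a maximum of at most $r^u$ affine functions. Suppose that $x_j=0$ and $b_j(y)>0$. At $(x,y)$, the slope of $f$ in the direction of $x_j$ jumps by $-2$. The corresponding jumps of the $g_a$ are non-negative, so that of $H$ is at least $2$. By convexity,
\[ H(x+\tau\one_{\{j\}},y)+H(x-\tau\one_{\{j\}},y)-2H(x,y)\ge2\tau\qquad\text{for all }\tau>0. \]
Letting $y\to0$ inside the $j$-th sector gives the same inequality at $y=0$. So $H(\cdot,0)$ is not affine near any point with a zero coordinate. Each of its full-dimensional domains of linearity is convex, and therefore lies in one closed orthant of $\R^d$. There are $2^d$ orthants, so $r^u\ge2^d$.
\end{proof}

\end{document}
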